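# Predicting Greedy Cutting Planes Is EXPTIME-Complete, Even with Small Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compact models for range assignment, and for submodular objective functions in general, are solved by repeatedly adding a most violated facet found by the greedy algorithm. We study this cutting plane algorithm in exact arithmetic, started from a prescribed facet and keeping all cuts. We show that deciding whether it ever generates a given facet is EXPTIME-complete. This holds for the single-variable model of min-power multicast with costs in $\{0,1,2\}$, however ties are broken. It also holds for minimum cut with polynomially bounded capacities, if ties are broken by index. There the algorithm can need $2^{\Omega(|E|)}$ linear programs on a ground set $E$, so it has no pseudo-polynomial bound. The multicast model with one variable per node needs only polynomially many linear programs for any fixed number of cost values, but the hardness returns for polynomially bounded costs.

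## 1 Introduction

In a range assignment problem, every node of a wireless network pays for the most expensive link on which it transmits. The objective is thus a sum of weighted maxima. The standard integer programming model linearizes it with one variable for each possible range. Baumann and Buchheim [3] proposed two smaller models, with one continuous variable per node or a single one for the whole objective. They observed that the objective is submodular, so that the exponentially many facets of these models can be separated by Edmonds' greedy algorithm [9].

All three models give the same LP bound. The standard model obtains it from one linear program, and the smaller models from a sequence of them. In the experiments of [3], the single-variable model needed far more linear programs than the other two. A comparison of the models therefore depends on how long and how complicated this sequence can be. The question arises for every submodular objective, since the algorithm is Kelley's method [12] applied to the Lovász extension [14].

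In this paper, we show that the sequence can encode any exponential time computation, even when all numbers in the input are small. We assume exact arithmetic and a prescribed first cut, and all cuts are kept. We consider three settings:

- the single-variable model for minimum cut with polynomially bounded capacities, where ties in the sorting step are broken by index;
- the single-variable model for min-power multicast with costs in $\{0,1,2\}$, under any tie-breaking;
- the model with one variable per node for min-power multicast with polynomially bounded costs, under any tie-breaking.

For multicast, every linear program contains all connectivity constraints. In each setting, it is EXPTIME-complete to decide whether a given facet is generated. Moreover, instances of size polynomial in $n$ can require more than $2^n$ linear programs. For costs in $\{0,1,2\}$, the model with one variable per node needs at most $|V|^3$ of them. So the three models are separated from each other in the worst case.

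Kelley's method is known to be slow on general convex functions. The classical example [15, Sect. 3.3.2] uses a non-polyhedral function and an adversarial choice among optimal solutions. For submodular functions, the method is discussed by Bach [2], and Zhou, Gupta, and Udell [18] prove linear convergence of a variant with an added smooth, strongly convex term. Wolfe's related method is exponential on general point sets [5, 6], but it minimizes submodular functions in pseudo-polynomial time [4]. It therefore solves our minimum cut instances in polynomial time.

The closest results concern the simplex method. After the example of Klee and Minty [13], predicting its path was shown to be NP-hard [7] and PSPACE-complete [1, 11] for certain pivot rules. With these rules the method runs in polynomial space. A cutting plane algorithm keeps its old cuts, and we use them as a memory of exponential size.

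Our proofs borrow some known ideas: succinct circuits [16], the evaluation of circuits by linear programs [8], cover-free families built from residues [10], and the encoding of linear systems in combinatorial relaxations, as in [17].

Section 2 defines the algorithm. In Section 3, we build a counter and a memory for an idealized version of it, and Section 4 expresses this version with small coefficients. Sections 5 and 6 treat the unconstrained case and min-power multicast.

## 2 The Cutting Plane Algorithm

Let $f:2^E\to\mathbb R$ be submodular with $f(\emptyset)=0$. For a linear order $\sigma$ of $E$, the greedy vector $a^\sigma$ has entries $a^\sigma_e=f(S_e\cup\{e\})-f(S_e)$, where $S_e$ is the set of elements preceding $e$. The inequalities $y\ge (a^\sigma)^\top x$ and $0\le x\le 1$ describe the convex hull of $\{(x,y)\in\{0,1\}^E\times\mathbb R\mid y\ge f(x)\}$. For given $x$, every order that sorts $x$ non-increasingly maximizes $(a^\sigma)^\top x$ [9, 14].

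### 2.1 The Compact Model

Let $\bar X\subseteq[0,1]^E$ be a relaxation of the feasible set. We will use the cube itself and the multicast relaxation of Section 6. The algorithm maintains a *pool* of greedy vectors, which at first contains only the vector of a given *initial order*. It computes an optimal solution $(x,y)$ of

$$\min\{y \mid x\in\bar X,\ y\ge a^\top x\text{ for all }a\text{ in the pool}\}$$

and sorts $x$ non-increasingly. If the resulting inequality is violated, its vector joins the pool and the step is repeated. Otherwise the algorithm stops.

The problem **Cut Prediction** asks, given an instance, an initial order, and an inequality, whether the algorithm ever adds this inequality. To make the question well defined, we choose the lexicographically smallest optimal $x$ and break ties in the sorting by index.

### 2.2 The Node Model

For range assignment on a simple digraph $(V,E)$ with costs $c\ge0$, we have $f=\sum_v f_v$ with $f_v(x)=\max\{c_{vw}x_{vw}\mid vw\in E\}$. The node model minimizes $\sum_v y_v$ and keeps one pool for each $f_v$. In every round, it adds the greedy inequality of each node for which this inequality is violated. The node model and the compact model are models (3) and (4) of [3].

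**Proposition 1.** *Cut Prediction is in EXPTIME for both models and both relaxations. If the costs take at most $k$ distinct positive values, the node model needs at most $|V|^{k+1}$ linear programs.*

*Proof.* Every round but the last adds a new inequality, and a pool has at most $|E|!$ members. So there are exponentially many linear programs of exponential size.

A greedy vector of $f_v$ is determined by naming, for each positive cost value, the arc at which the running maximum jumps to that value, if there is one. Each node thus has at most $|V|^k$ greedy vectors. ∎

## 3 Triangular Programs

A *triangular program* consists of ordered variables $\xi_1,\dots,\xi_N$, a positive integer $\Gamma$, and the following data:

- *static bounds* $\xi_j\ge\varphi(\xi_1,\dots,\xi_{j-1})$, at least one for each $j$;
- *hinges* $\ell_h(\xi)=\theta_h(\xi_1,\dots,\xi_{j(h)-1})-\xi_{j(h)}$, numbered $h=1,2,\dots$

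All $\varphi$ and $\theta_h$ are affine with integer coefficients. For a set $L$ of hinges, let

$$A_L(\xi)=\Gamma+\sum_{h\in L}\ell_h(\xi).$$

If $L\neq\emptyset$, then $A_L\le0$ is a lower bound on the last variable occurring in it. The *least solution* for a family $\mathcal L$ of nonempty sets is found by setting $\xi_1,\xi_2,\dots$ in turn to the smallest value allowed by the static bounds and by $A_L\le0$ for $L\in\mathcal L$.

The *run* of the program starts with $\mathcal L=\emptyset$. In each step, it computes the least solution $\xi$ and *generates* the set $L=\{h\mid \ell_h(\xi)>0\}$. It stops if $L$ is empty, and otherwise adds $L$ to $\mathcal L$.

This models a cutting plane algorithm for a linear function plus $\Gamma+\sum_h\max\{\ell_h,0\}$. If one cut contains only the linear part and stays tight, then every other cut acts as a constraint $A_L\le0$.

Let $\xi^\infty$ be the least solution for the final family when $\Gamma$ is replaced by $0$. The run is *clean* if no hinge is zero in any step and no hinge is positive at $\xi^\infty$.

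### 3.1 A Counter

The counter has variables $\alpha_1,\beta_1,\dots,\alpha_n,\beta_n$, the constant $\Gamma=2n+2$, and the static bounds

$$\alpha_i\ge-1+\sum_{k<i}(\beta_k-\alpha_k),\qquad \beta_i\ge\alpha_i .$$

Its hinges are $-\alpha_i$ and $-\beta_i$, and we name them by their variables.

A *word* is a string in $\{0,1\}^n$, or a binary string of length less than $n$ followed by $*$. We order the $2^{n+1}-1$ words lexicographically with $0<*<1$. For a word or a prefix $w$, define

$$P(w)=\{\alpha_i,\beta_i\mid w_i=0\}\cup\{\alpha_i\mid w_i=*\}.$$

**Lemma 1.** *The run of the counter is clean and generates the sets $P(w)$ for all words $w$ in increasing order. With $\gamma_i=\Gamma+|P(w_1\dots w_{i-1})|$, the least solution in the step for $w$ is*

$$(\alpha_i,\beta_i)=\begin{cases}(-1,-1)&\text{if }w_i=0,\\ (-1,\gamma_i+1)&\text{if }w_i=*,\\ (\gamma_i,\gamma_i)&\text{if }w_i=1,\\ (\gamma_m+1,\gamma_m+1)&\text{if }w_m=*\text{ for some }m<i.\end{cases}$$

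*Proof.* Let $\mathcal L=\{P(w')\mid w'<w\}$. We verify the formula by induction on $i$. The bounds on $\alpha_i$ and $\beta_i$ in $\mathcal L$ come from words $q*$ and $q01\dots1$, respectively, with $q\in\{0,1\}^{i-1}$. They read

$$\alpha_i\ge A_{P(q)},\qquad \beta_i\ge A_{P(q)}-\alpha_i. \tag{1}$$

Suppose that $q$ is not a prefix of $w$. At the first position $m$ where they differ, $q_m=0$ and $w_m\in\{*,1\}$. Hence

$$A_{P(q)}=\gamma_m-\alpha_m-\beta_m-\sum_{m<k<i,\ q_k=0}(\alpha_k+\beta_k).$$

If $w_m=1$, this is at most $-\Gamma+2n=-2$, while all static bounds are at least $-1$. If $w_m=*$, it is at most $0$, while the static bound on $\alpha_i$ is $\gamma_m+1$. In both cases, (1) is implied by the static bounds. This also settles the last case of the formula.

Now let $q$ be a prefix of $w$. Then $A_{P(q)}=\gamma_i$, and the static bound on $\alpha_i$ is $-1$. If $w_i=0$, neither inequality in (1) is present. If $w_i=*$, only the second is present, and if $w_i=1$, both are. This gives the other three cases.

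No variable is zero, and the negative ones form $P(w)$. This set is empty only for the last word. Finally, with $\Gamma$ replaced by $0$, induction using (1) shows that $\xi^\infty=0$. ∎

### 3.2 A Memory

A *NOR system* has gates $T=0,\dots,2^n-1$. It is given by a Boolean circuit that computes from $T$ a set $I(T)$ of at most two smaller gates and a color $\chi(T)\in\{0,1\}$. We require $\chi(T')\ne\chi(T)$ for $T'\in I(T)$. The value $\operatorname{val}(T)$ is $1$ if all gates in $I(T)$ have value $0$, and $0$ otherwise. The next lemma is a form of the hardness of succinct circuit value [16, Ch. 20].

**Lemma 2.** *Deciding whether a given gate of a NOR system has value $1$ is EXPTIME-hard.*

*Proof.* Consider the computation table of an exponential time one-tape machine. The statement that a cell contains a given symbol at a given time is a constant-size OR of ANDs of such statements about three cells at the previous time. In the first row and on the boundary it is a constant. This gives a monotone circuit of fan-in two. If its gates are numbered by time first, their types and predecessors are computable in polynomial time.

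Give these gates color $0$, and insert gates of color $1$ according to

$$p\wedge q=\mathrm{NOR}(\mathrm{NOR}(p),\mathrm{NOR}(q)),\qquad p\vee q=\mathrm{NOR}(\mathrm{NOR}(p,q)).$$

The constants are $\mathrm{NOR}()$ and $\mathrm{NOR}(\mathrm{NOR}())$. Unused numbers become gates without inputs. ∎

We extend the counter to a program that evaluates a NOR system. We identify the binary words with the gates.

The *address* of $T$ is the set $\operatorname{Ad}(T)$ of pairs $(p,\,T\bmod p)$, where $p$ ranges over the first $3n$ primes. Two distinct addresses share at most $n-1$ pairs, since a positive integer below $2^n$ has fewer than $n$ prime factors. In particular, no address is covered by three others.

A variable with static bounds $0$ and $\varphi$, and no other bounds, takes the value $\varphi^+=\max\{\varphi,0\}$. For an integer $\zeta$, the truth value of $\zeta\ge0$ is $(\zeta+1)^+-\zeta^+$. Negation and conjunction are $1-p$ and $(p+q-1)^+$. By appending polynomially many such variables, we can thus express the outputs of any given Boolean circuit in the tests $\alpha_i\ge0$, $\beta_i\ge0$ as affine functions. These tests determine the current word.

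We append two last variables, $\mu$ and then $\nu$. With $\Theta=4n\Gamma+3n+1$, their static bounds are

$$\mu\ge0,\qquad \nu\ge(\Theta+1)\mu-1 .$$

There is an *address hinge* $\theta_e-\mu$ for each pair $e$ of one of the primes and a residue. There are also two *data hinges* $\tau_0-\nu$ and $\tau_1-\nu$. If the current word contains $*$, we let all $\theta_e=-1$ and $\tau_0=\tau_1=-2$. If it is a gate $T$, we let $\tau_{\chi(T)}=0$, $\tau_{1-\chi(T)}=\Theta$, and

$$\theta_e=\begin{cases}1&\text{if }e\in\operatorname{Ad}(T),\\ -1&\text{if }e\in\operatorname{Ad}(T')\setminus\operatorname{Ad}(T)\text{ for some }T'\in I(T),\\ -\Theta-3n-2&\text{otherwise.}\end{cases}$$

Let $L(T)=P(T)\cup\operatorname{Ad}(T)$. Obtain $L_0(T)$ from $L(T)$ by adding the data hinge with index $1-\chi(T)$, and obtain $L_1(T)$ by adding both data hinges. The value of $T$ will be stored as the presence or absence of $L_1(T)$. The thresholds make the stored sets irrelevant for all gates except the inputs of the current one.

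**Lemma 3.** *The run of the extended program is clean. It generates $L_1(T)$ if and only if $\operatorname{val}(T)=1$. All values in the run and at $\xi^\infty$ are polynomially bounded.*

*Proof.* Sets containing address hinges bound only $\mu$ or $\nu$, so Lemma 1 still describes the counter. We show by induction over the words that a word $w$ containing $*$ generates only $P(w)$. A gate $T$ generates $L_1(T)$ exactly if its value is $1$, followed in either case by $L_0(T)$, $L(T)$, and $P(T)$.

For every earlier gate $T'$, we have $-4n\Gamma\le A_{P(T')}\le0$, because $P(T')\in\mathcal L$ and all counter variables are at most $2\Gamma$. If the word contains $*$, it follows that $\mu=0$ and $\nu=-1$ satisfy all bounds. All new hinges then equal $-1$.

Now let the word be a gate $T$. For $\mu=0$ and $T'<T$, the two properties of addresses give

$$-\Theta<A_{L(T')}\le-2\quad\text{if }T'\in I(T),\qquad A_{L(T')}\le-\Theta-2\quad\text{otherwise.}$$

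Hence $\mu=0$ until $L(T)$ is generated. The earlier sets bound $\nu$ by

$$\nu\ge A_{L(T')}+\tau_{1-\chi(T')}\quad\text{and, if }\operatorname{val}(T')=1,\quad \nu\ge\tfrac12\big(A_{L(T')}+\Theta\big).$$

For $T'\notin I(T)$, both right-hand sides are at most $-1$. For $T'\in I(T)$, we have $\tau_{1-\chi(T')}=0$, so the first is at most $-2$, and the second lies in $(0,\Theta)$. Thus $\nu=-1$ if $\operatorname{val}(T)=1$, and $\nu\in(0,\Theta)$ otherwise.

Let $\gamma=\Gamma+|P(T)|+3n$ be the current value of $A_{L(T)}$. It satisfies $3n<\gamma<\Theta$. The run continues as follows.

1. If $\nu=-1$, it generates $L_1(T)$, and $\nu$ becomes $(\gamma+\Theta)/2\in(0,\Theta)$.
2. With $\nu\in(0,\Theta)$, it generates $L_0(T)$, and $\nu$ becomes $\gamma+\Theta$.
3. It generates $L(T)$, and $\mu$ becomes $\gamma/(3n)>1$. Now $\nu$ equals its static bound, which exceeds $\Theta$.
4. All new hinges are negative, so it generates $P(T)$.

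No hinge is zero in these steps. At $\xi^\infty$, the counter variables are zero and are read as the last gate $T$. The set $L(T)$ then forces $\mu=1$, and $\nu=\Theta$. So no hinge is positive there. ∎

## 4 Small Coefficients

The least solution minimizes a linear function with geometrically decreasing weights. We now produce such weights from small numbers, and show that a constant penalty suffices to enforce all constraints.

Fix a triangular program with a clean run, and count $\xi^\infty$ among the points of the run. Let the integer $U$ bound $\Gamma$ and the numbers of variables, static bounds, and hinges. Let it also bound the absolute values of all coefficients, and of all variables, hinges, and slacks of static bounds at the points of the run. For both programs of Section 3, $U$ can be chosen polynomial.

**Lemma 4.** *In time polynomial in $U$, one can compute integers $M,W\ge2$ bounded by a polynomial in $U$, a matrix $B\in\{0,\dots,W\}^{m\times m'}$ without zero columns, and distinct column indices $h^+,h^-$ for all hinges $h$, with the following properties.*

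*The dimensions $m,m'$ are linear in the total number of variables, static bounds, and hinges. Let $\mathcal L$ be a family whose least solution $\xi^*$ is a point of the run. Define*

$$A_L(z)=\Gamma+M\sum_{h\in L}(z_{h^+}-z_{h^-}),\qquad \operatorname{viol}(z)=\max\Big\{\|Bz-W\mathbf 1\|_\infty,\ \max_{L\in\mathcal L}A_L(z)\Big\}.$$

*Then $\Phi(z)=Mz_1+6\operatorname{viol}(z)$ has a unique minimizer $z^*$ over $z\ge0$, and*

1. *$z^*\in[0,1]^{m'}$, $\operatorname{viol}(z^*)=0$, and $|Mz^*_1-M/2|\le1/4$;*
2. *$M(z^*_{h^+}-z^*_{h^-})=\ell_h(\xi^*)$ for all $h$;*
3. *if $h<k$, then both $z^*_{h^\pm}$ are larger than both $z^*_{k^\pm}$.*

*The same holds for $\xi^\infty$, with $0$ in place of $\Gamma$.*

*Proof.* Let $R=4U^2+1$ and $M=8U^2$. Write the static bounds as equations with nonnegative slack variables. Add new variables and equations

$$R\omega_j=\xi_j+\omega_{j+1}\quad(j\le N),\qquad \zeta_{h^+}=\ell_h(\xi)-3Uh,\qquad \zeta_{h^-}=-3Uh,$$

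where $\omega_{N+1}=0$. Thus $\omega_1=\sum_jR^{-j}\xi_j$. Write each slack variable as $Mz_i$ and each other variable as $M(z_i-\frac12)$, with $z_1$ belonging to $\omega_1$. We call the resulting integer equations *original*.

Introduce a variable $\hat z$ with $W\hat z=W$, and complements $\bar z_i$ with $Wz_i+W\bar z_i=W$. In each original equation, replace every $z_i$ having a negative coefficient by $1-\bar z_i$, and move the constants to the right. The right-hand side $c$ is nonnegative, since a nonnegative solution exists. Add $(W-c)\hat z$ on the left and replace $c$ by $W$. Here $W$ is chosen larger than every $c$ and than the sum of the absolute coefficients of each original equation.

This is the system $Bz=W\mathbf 1$, where $z$ now includes $\hat z$ and the complements. The point $\xi^*$ extends uniquely to a solution $z^*$, and this solution has properties 1–3.

Let $z\ge0$ and $\eta=\operatorname{viol}(z)$, and read off $\xi$ and $\omega$ from $z$. Every original equation holds up to an error of $3\eta$. Hence $\xi$ violates each static bound and each constraint $A_L(\xi)\le0$, $L\in\mathcal L$, by at most $7U\eta$. Moreover, $\omega_1\ge\sum_jR^{-j}\xi_j-\eta$.

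Put $\Delta=\xi-\xi^*$ and $S=\sum_jR^{-j}|\Delta_j|$. Some bound on $\xi_j$ is tight at $\xi^*$, and its coefficients are at most $U^2$ in absolute value. Therefore

$$-\Delta_j\le7U\eta+U^2\sum_{i<j}|\Delta_i|.$$

Summation gives $\sum_jR^{-j}(-\Delta_j)^+\le2\eta+S/4$, so $\sum_jR^{-j}\Delta_j\ge S/2-4\eta$. It follows that

$$\Phi(z)\ge\Phi(z^*)+S/2+\eta .$$

Every minimizer thus has $S=\eta=0$ and equals $z^*$. ∎

## 5 The Unconstrained Case

Let $\bar X=[0,1]^E$. A *cut function* has the form $f(S)=b(S)+\operatorname{cap}(\delta^+(S))$, where $b\in\mathbb Z^E$ and $E$ is the node set of a digraph with nonnegative integer capacities. Minimizing it is the minimum cut problem, with $b$ representing the arcs at the source and the sink. Its greedy vectors satisfy

$$(a^\sigma)^\top x=b^\top x+\sum_{uv:\ u\text{ precedes }v}\operatorname{cap}(uv)\,(x_u-x_v).$$

No constraints are available to express $Bz=W\mathbf 1$. We therefore make the algorithm generate the rows of $B$ as cuts before the run begins.

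**Theorem 1.** *Consider the compact model for cut functions, with ties broken by index.*

*(a) For every $n$, there are a cut function with $O(n)$ elements and numbers bounded by $n^{O(1)}$, and an initial order, for which the algorithm solves more than $2^n$ linear programs. Each has a unique optimal solution, and all but the last have value at most $\min f-1$.*

*(b) Cut Prediction is EXPTIME-complete, even if all numbers are encoded in unary.*

*Proof.* Take a program with a clean run and apply Lemma 4. We use the same symbol for an element and its variable. In index order, the elements are

$$t,\ d,\ g,\ g',\ \text{the elements }z_i,\ s_1,\dots,s_m,$$

where the $z_i$ are arranged so that each $z_{h^-}$ precedes $z_{h^+}$. Define

$$D=\Gamma W,\qquad \pi_0=6D+M+1,\qquad \pi_j=\pi_0+7mW+m+1-j\quad(1\le j\le m),$$

$$J=\pi_1+1,\qquad H=\pi_1+7m+7,\qquad \kappa=(m+2)D+J .$$

Writing $B_j$ for the rows of $B$, let

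$$b^\top x=Mz_1+7\sum_j(B_jz-Wd)-\pi_0d-\sum_j\pi_js_j-t+\kappa H(g+g').$$

Let $Q=1+\|b\|_\infty$. The arcs are as follows.

| Arcs | Capacity |
|---|---|
| $(d,g)$, $(g,t)$, all $(s_j,g)$ | $QD$ |
| all $(s_j,g')$ | $Q\Gamma J$ |
| all $(s_j,z_i)$ | $Q\Gamma B_{ji}$ |
| all $(z_{h^+},z_{h^-})$ | $QMW$ |

Every cut has the form $y\ge b^\top x+Q\,C(x)$, and we refer to it by $C$. Besides the zero cut, we will meet

$$C_{\rm init}=D\Big(d+\sum_js_j-mg-t\Big),$$

$$C_j=D(d-g)+D(s_j-g)+\Gamma J(s_j-g')+\Gamma\sum_iB_{ji}(s_j-z_i),$$

$$C_L=D(d-g)+MW\sum_{h\in L}(z_{h^+}-z_{h^-}).$$

The initial order is $g'$, the $z_i$ in index order, $d$, the $s_j$, $g$, $t$. It gives $C_{\rm init}$.

*The first round.* In $b^\top x+QC_{\rm init}$, the coefficients of $g$ and $t$ are negative and all others are positive. So the optimum has $g=t=1$ and is zero elsewhere. In the sorted order no arc points forward, and the zero cut is added.

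From now on, let $\eta\ge0$ be the largest value at $x$ of a function $C$ in the pool, and put $\varepsilon=\eta+\kappa(g+g')$. As $Q\ge H$, the objective value at $x$ is at least

$$\Psi=Mz_1+7\sum_j(B_jz-Wd)-\pi_0d-\sum_j\pi_js_j-t+H\varepsilon .$$

When they are in the pool, the cuts $C_{\rm init}$, $C_j$, and $C_L$ imply, respectively,

$$d+\sum_js_j\le1+\varepsilon,\qquad \rho_j:=B_jz-Wd-Js_j+\varepsilon\ge0,\qquad A_L(z)\le\Gamma(1-d)+\varepsilon. \tag{2}$$

*Generating the rows.* Suppose that $C_1,\dots,C_{r-1}$ have been added, where $1\le r\le m$. Use $\rho_j\ge0$ for $j<r$ and $B_jz\ge0$ for $j\ge r$. The resulting lower bound on $\Psi$ has coefficient $-\pi_r$ at $s_r$, and coefficients at least $1-\pi_r$ at $d$ and the other $s_j$. The first inequality in (2) now yields

$$\Psi\ge-\pi_r-t+d+\sum_{j\ne r}s_j+\varepsilon .$$

The point with $s_r=t=1$ and all other entries zero has value $-\pi_r-1$. So every optimum has $t=1$, $d=\varepsilon=0$, and $s_j=0$ for $j\ne r$. Since $B$ has no zero column, it also has $z=0$ and $s_r=1$. In the sorted order, the forward arcs are $(d,g)$ and the arcs leaving $s_r$. Hence $C_r$ is added.

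*Simulating the run.* Suppose that the pool contains all $C_j$, and the cuts $C_L$ for the current family $\mathcal L$. By (2),

$$\operatorname{viol}(z)\le\sum_j(\rho_j+Js_j)+\varepsilon+D(1-d).$$

Substituting $B_jz-Wd=\rho_j+Js_j-\varepsilon$ into $\Psi$, we obtain

$$\Psi\ge\Phi(z)-\pi_0-t+\sum_js_j+(1-d)+\varepsilon .$$

At the point with $d=t=1$, $z=z^*$, and all other entries zero, we have $\eta=0$ and value $Mz^*_1-\pi_0-1\le-2$. By Lemma 4, this point is the unique optimum. The forward arcs are $(d,g)$ and the arcs of the positive hinges. So the algorithm finds $C_L$ for the next set $L$ of the run. This cut is violated, as $C_L=WA_L(z^*)>0$.

*Termination.* The last set of the run gives $C_\emptyset=D(d-g)$, which implies $d\le\varepsilon$. Using $\rho_j\ge0$, we get $\Psi\ge-t+\sum_js_j+\varepsilon$. As before, the unique optimum is the incidence vector of $\{t\}$. Its value is $-1=f(\{t\})$, so the algorithm stops and $\min f=-1$.

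Applying this construction to the counter proves (a). For (b), apply it to the program of Lemma 3. The cut $C_{L_1(T)}$ is added if and only if $\operatorname{val}(T)=1$. Lemma 2 and Proposition 1 complete the proof. ∎

By part (a), it does not help to stop as soon as the gap between the bounds drops below one.

## 6 Min-Power Multicast

In the multicast problem, a source $s$ must reach a set of terminals, possibly through relay nodes. We use the directed cut relaxation $\bar X\subseteq[0,1]^E$ given by

$$x(\delta^-(v))=1\ \text{ for terminals }v,\qquad x(\delta^-(v))\le1\ \text{ for relays }v,$$

$$x(\delta^-(S))\ge1\ \text{ for all }S\subseteq V\setminus\{s\}\text{ containing a terminal}.$$

This is the relaxation of [3], with the relay constraint read as an upper bound, since relays need not be reached.

**Theorem 2.** *Let the initial order sort the arcs by non-decreasing cost. Consider either the compact model with costs in $\{0,1,2\}$, or the node model with integer costs bounded by a polynomial in $|V|$.*

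*(a) For every $n$, there is a multicast instance with $n^{O(1)}$ nodes on which the algorithm solves more than $2^n$ linear programs. All but the last have value at least $1$ below the final bound.*

*(b) Cut Prediction is EXPTIME-complete.*

*On the instances constructed for both parts, the sequence of cuts does not depend on the choice of optimal solutions or on tie-breaking.*

*Proof.* Again take a program with a clean run and apply Lemma 4. We begin with the compact model. All arcs have cost $0$ unless stated otherwise.

*The network.* For each column $i$ of $B$, create relays $u_{i,0},\dots,u_{i,W}$. Form the *groups*

$$\{u_{i,0},u_{i,l}\}\quad\text{for all }i\text{ and }1\le l\le W,\qquad \{u_{i,l}\mid 1\le i\le m',\ 1\le l\le B_{ji}\}\quad\text{for all rows }j.$$

For each group, create a terminal with an arc from each member.

A *fork* is a terminal with an arc from $s$ and two outgoing arcs $e^-$ and $e^+$, of costs $1$ and $2$, leading to two new terminals. For each hinge $h$, create $w_h=6MW$ forks of type $h$, in which the head of $e^\pm$ also receives an arc from $u_{h^\pm,0}$. Create $w_0=6\Gamma$ further forks of type $0$, in which the head of $e^-$ also receives an arc from $s$.

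Finally, connect $s$ to each relay $u=u_{i,l}$ by a separate path through new relays. It consists of one arc of cost $0$ followed by $k_u$ arcs of cost $1$. To define $k_u$, multiply the number of groups containing $u$ by $K=6W+M+1$. Then add $w_h$ if $u=u_{h^\pm,0}$, and subtract $MW$ if $u=u_{1,0}$. All $k_u$ are positive.

*The cuts.* Nodes other than forks have at most one outgoing arc of positive cost, so their contribution to a cut does not depend on the order. A fork contributes $x_{e^-}+x_{e^+}$ if $e^-$ comes first, and $2x_{e^+}$ otherwise. In the initial cut, all forks have the first form. The *cut of $L$* is the one in which exactly the forks with types in $L\cup\{0\}$ have the second form.

*Simulating the run.* Let $x\in\bar X$, and let $\lambda_u$ be the smallest value of $x$ on an arc of cost $1$ in the path to $u$. Put

$$z_i=W(1-\lambda_{u_{i,0}})\ge0 .$$

Cutting the paths at these arcs shows that $\lambda(G)\ge1$ for every group $G$, and that $x_{e^\pm}\ge z_{h^\pm}/W$ in every fork of type $h\ge1$. In forks of type $0$, we have $x_{e^+}=1$ and $x_{e^-}\ge0$.

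Let $\varepsilon=\sum_G(\lambda(G)-1)$. For $l\ge1$, the value $\lambda_{u_{i,l}}$ exceeds $z_i/W$ by exactly the excess of the group $\{u_{i,0},u_{i,l}\}$. The groups of the rows therefore give $\|Bz-W\mathbf 1\|_\infty\le W\varepsilon$.

All cuts have nonnegative coefficients, so we may substitute these lower bounds on $x$. By the choice of $k_u$, there is a constant $C$ such that the right-hand sides of the initial cut and of the cut of $L$ are at least

$$C+Mz_1+K\varepsilon\qquad\text{and}\qquad C+Mz_1+K\varepsilon+6A_L(z), \tag{3}$$

respectively. Suppose that the pool consists of the initial cut and the cuts of the current family $\mathcal L$. Then the objective value at $x$ is at least $C+\Phi(z)+\varepsilon$.

The value $C+Mz^*_1$ is attained. Set $\lambda_{u_{i,0}}=1-z^*_i/W$ and $\lambda_{u_{i,l}}=z^*_i/W$ for $l\ge1$. Put $\lambda_u$ on the path to $u$ and on all arcs leaving $u$. Give the fork arcs their lower bounds and the remaining arcs the value $1$. Every terminal then has in-degree $1$ and can receive a unit flow from $s$. So this point lies in $\bar X$, and (3) is exact for it.

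By Lemma 4, every optimal solution has $\varepsilon=0$ and $z=z^*$. The initial cut has positive coefficients on all fork arcs, so these arcs equal their lower bounds. As the run is clean, $x_{e^+}\ne x_{e^-}$ in every fork. Every sorting therefore gives the cut of the next set $L$ of the run. It is violated by $6A_L(z^*)>0$.

*Termination.* Once the cut of $\emptyset$ has been added, it takes the role of the initial cut. The same argument applies with $C+6\Gamma$ in place of $C$ and $0$ in place of $\Gamma$. It shows that the forks of types $h\ge1$ represent $\xi^\infty$, where no hinge is positive. The forks of type $0$ still have $x_{e^+}=1$. Thus some sorting gives the cut of $\emptyset$, which is satisfied, and the algorithm stops. By property 1 of Lemma 4, the final value exceeds all earlier ones by at least $6\Gamma-\frac12$.

As in Theorem 1, Lemma 1 now gives (a), and Lemmas 2 and 3 with Proposition 1 give (b).

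*The node model.* Keep one fork of each type, and identify all these forks into one node. Give the arcs of type $h$ the costs

$$c(e_h^-)=w_h+2\sum_{k<h}w_k,\qquad c(e_h^+)=2w_h+2\sum_{k<h}w_k .$$

The initial order gives both arcs the coefficient $w_h$. At the optimal solutions found above, $e_0^+$ is the first of these arcs, and $e_0^-$ gets coefficient $0$. By property 3 of Lemma 4, the other pairs follow in the order $h=1,2,\dots$. So pair $h$ contributes $w_h(x_{e^-}+x_{e^+})$ or $2w_hx_{e^+}$, just as its $w_h$ forks did, and the analysis is unchanged. Only one node now has more than one greedy vector. Hence the node model and the compact model solve equivalent linear programs. ∎

**Remark.** The lower bounds of $2^n$ linear programs in Theorems 1 and 2 remain true if cuts that are slack at the current optimum may be deleted. In Lemma 1, the least solution needs only the newest set and the sets $P(q*)$ for which $q1$ is a prefix of $w$. The latter have been tight ever since they were added. The auxiliary cuts in both constructions also stay tight until the run ends. The memory of Section 3.2 does rely on keeping slack cuts.

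## 7 Conclusion

Fast separation does not make the smaller range assignment models as easy to solve as the standard one in the worst case. With a fixed number of cost values, the node model needs polynomially many linear programs, while the compact model already fails for costs in $\{0,1,2\}$. With polynomially bounded costs, both can fail.

In the settings of Theorems 1 and 2, the time hierarchy theorem shows unconditionally that no polynomial time algorithm predicts the generated cuts. Unless PSPACE = EXPTIME, no algorithm does so in polynomial space.

Our instances depend on the initial order and on exact arithmetic, and their costs are not Euclidean. We leave open whether Theorem 1 holds for every tie-breaking rule, and whether Theorem 2 extends to squared distances in the plane.
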